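# Bayesian Predictive Density Estimation for Regular Models with a Smooth Parametric Restriction: An Eigenvalue Criterion for Large-Sample Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction under the Kullback–Leibler divergence when the parameter of a smooth regular model is known to lie in a compact connected region $C$ with smooth boundary. Given a smooth prior $\pi$ on the whole parameter space, we ask whether some fixed prior on $C$ improves on $\pi$, at every point of $C$, for all large sample sizes $n$. The answer is governed by the principal eigenvalue $\lambda$ of a Robin problem whose boundary coefficient is the $\pi$-weighted mean curvature $H$ of $\partial C$ in the Fisher metric. If $\lambda>0$, a smooth prior on $C$ does so for any number of future observations. When $O(n)$ observations are predicted, no prior on $C$, however irregular, does so if $\lambda<0$, and at most one does if $\lambda=0$. For the truncation of $\pi$ to $C$, the condition $H\ge0$ is necessary, and in exponential families $H>0$ is sufficient. The results are applied to binomial, Poisson, trinomial and normal problems.

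## 1 Introduction

A standard way of using a parametric restriction is to truncate a default prior. For a normal mean in a convex set, Hartigan (2004) proved that truncating the uniform prior never increases the quadratic risk. Fourdrinier et al. (2011) proved the corresponding result for predictive densities under the Kullback–Leibler (KL) divergence. Kubokawa et al. (2013) treated location and scale families.

Much less is known for models without a group structure. Hamura and Kubokawa (2020) obtained dominance conditions in the Poisson case. For a binomial probability $p\le\overline p$ and a ${\rm Beta}(a,b)$ prior, Hamura (2021) showed that truncation gives domination when $\overline p$ is small enough, but not when $\overline p\ge(n+a)/(n+a+b)$. Thus correct information, used in the obvious Bayesian way, can increase the risk. This raises two questions. What decides whether truncation works? And when it fails, is there any prior on the restricted space that works?

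Second-order risk theory (Hartigan (1998, 2010), Komaki (2006)) does not answer these questions. It compares terms of order $n^{-2}$ at interior points, and on a compact region it always finds an improvement, because positive strictly superharmonic functions exist there. At the boundary, however, truncation contributes a term of order $n^{-3/2}$.

In this paper, we treat both questions for smooth regular models of any dimension and compact connected regions $C$ with smooth boundary. Let $H$ be the mean curvature of $\partial C$ in the Fisher metric, weighted by the benchmark prior $\pi$.

- For the truncated prior to dominate $\pi$ in large samples, $H\ge0$ is necessary. In exponential families, $H>0$ is sufficient, and convexity is not needed.
- Let $\lambda$ be the lowest eigenvalue of the quadratic form $2\int_C\|\nabla g\|^2\,d\pi+\int_{\partial C}Hg^2\,dS$. If $\lambda>0$, one prior on $C$ yields admissible predictive densities that dominate those based on $\pi$ for all large $n$.
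- If $\lambda<0$ and $O(n)$ observations are predicted, no fixed prior on $C$ dominates $\pi$ for all large $n$. If $\lambda=0$, there is only one candidate. No regularity of the competing prior is assumed.

Domination here means an exact inequality between risk functions on all of $C$, for every $n$ beyond some threshold. We do not compute the threshold, and the negative results do not concern priors that change with $n$.

Several ingredients have precedents. The equation $H=0$ is the probability matching equation of Welch and Peers (1963) and Peers (1965). Efron and Tibshirani (1998) and Shimodaira (2002) showed how distance and curvature enter the bootstrap or posterior probability of a region. Our interior estimate for exponential families uses the geometric-mean device of Hart and Rinott (2022). The impossibility proof borrows the idea of touching by a test function from the theory of viscosity solutions (Crandall, Ishii and Lions (1992)).

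Section 2 gives the assumptions and the basic expansions. Section 3 treats the truncated prior, and Section 4 treats arbitrary priors on $C$. Section 5 returns to particular models. The proofs of the lemmas are collected in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions

Let $X_1,X_2,\dots$ be independent with positive density $f(x|\theta)$, where $\theta$ belongs to an open convex set $\Theta\subset\mathbb R^d$. Write $f_\theta^n=\prod_{i\le n}f(X_i|\theta)$ and, for a measure $\xi$, write $m_n^\xi=\int f_u^n\,\xi(du)$. We assume the following throughout.

**(A1)** The model is identifiable, $\log f(x|\theta)$ is $C^\infty$ in $\theta$, and the Fisher information $V(\theta)$ is positive definite. For every compact $\mathcal K\subset\Theta$, multi-index $\alpha\ne0$ and $q\ge0$,
$$\int\sup_{\theta\in\mathcal K}f(x|\theta)\Big\{1+\sup_{u\in\mathcal K}|\partial^\alpha\log f(x|u)|\Big\}^q dx<\infty .$$

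**(A2)** The possibly improper prior $\pi$ has a positive $C^\infty$ density. For every compact $\mathcal K$ and $\rho>0$, there is $c>0$ such that, for all large $n$ and all $\theta\in\mathcal K$,
$$E_\theta\Big[\Big\{\int_{|u-\theta|>\rho}\frac{f_u^n}{f_\theta^n}\,\pi(du)\Big\}^{1/4}\Big]\le e^{-cn}.$$

**(A3)** The restricted space $C\subset\Theta$ is compact and is the closure of a connected open set with $C^\infty$ boundary.

Condition (A2) is a form of posterior consistency. By an *exponential family* we mean a full minimal one whose natural parameter space $\Theta$ is open.

**Lemma 2.1.** *An exponential family satisfies (A1). A smooth positive prior for it satisfies (A2) if $\int(f_\theta^{n_1}m_{n_1}^\pi)^{1/2}dx_1\cdots dx_{n_1}$ is locally bounded in $\theta$ for some $n_1\ge1$.*

This covers all smooth positive proper priors. It also covers the Jeffreys priors of the normal mean, Poisson, negative binomial and hyperbolic secant families, for which $m_1^\pi$ is bounded.

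Below, $c$ and $K$ are positive constants that may change from line to line, and $O(n^{-\infty})$ means $O(n^{-q})$ for every $q$. Estimates are for large $n$ and are uniform in $\theta$. A *weight* is a smooth positive function on $\Theta$ that is constant outside a compact set. Every smooth positive function on $C$ extends to a weight $g$, and $g^2\pi$ again satisfies (A2).

### 2.2 Risk differences

The Bayesian predictive density of $(X_{n+1},\dots,X_{n+l})$ based on $\xi$ is $m_{n+l}^\xi/m_n^\xi$. Its KL risk $R_{l,n}(\theta,\xi)$ satisfies
$$R_{l,n}(\theta,\pi)-R_{l,n}(\theta,\xi)=E_\theta\Big[\log\frac{m_{n+l}^\xi}{m_{n+l}^\pi}\Big]-E_\theta\Big[\log\frac{m_n^\xi}{m_n^\pi}\Big].\tag{2.1}$$
Hence an $l$-step risk difference is a sum of one-step differences, as in the connection formula of Hamura (2021). For binomial and multinomial trials, $R_{1,n}$ is also the risk of the posterior mean under the entropy loss.

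Let $\pi_C=\pi1_C$. Let $M_n=m_n^{\pi_C}/m_n^\pi$ be the posterior probability of $C$, and put $F_n(\theta)=E_\theta[\log M_n]$. The gain from truncation is
$$G_{l,n}(\theta)=R_{l,n}(\theta,\pi)-R_{l,n}(\theta,\pi_C)=F_{n+l}(\theta)-F_n(\theta).$$

### 2.3 Geometric quantities

For $\theta\in C$, let $\delta(\theta)$ be the Fisher distance to $\partial C$, and let $\bar\theta$ be a nearest boundary point. If $C=\{r\le0\}$ locally, with $\nabla r\ne0$, the outward unit normal is $\nu=V^{-1}\nabla r/(\nabla r^\top V^{-1}\nabla r)^{1/2}$. Define
$$H=H_\pi=\frac1\pi\sum_i\partial_i(\pi\nu^i)\quad\text{on }\partial C,\qquad \Delta_\pi g=\frac1\pi\sum_{i,j}\partial_i\{\pi(V^{-1})_{ij}\partial_jg\}.$$
These do not depend on $r$ or on the parametrization. For the Jeffreys prior, $H$ is the sum of the principal curvatures of $\partial C$. For a weight $g$,
$$H_{g^2\pi}=H_\pi+2\,\partial_\nu g/g.\tag{2.2}$$

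Let $dS$ be the Fisher surface measure on $\partial C$ multiplied by $\pi/\sqrt{\det V}$, and let
$$\lambda=\inf\Big\{2\int_C\nabla g^\top V^{-1}\nabla g\,d\pi+\int_{\partial C}Hg^2\,dS\ :\ \int_Cg^2\,d\pi=1\Big\}.$$
By standard elliptic theory, the infimum is attained at a function $g_0$ that is smooth and positive on $C$ and is unique up to sign. It satisfies
$$-2\Delta_\pi g_0=\lambda g_0\ \text{ in }C,\qquad 2\partial_\nu g_0+Hg_0=0\ \text{ on }\partial C.$$
The same holds with $H+\tau$ in place of $H$. The resulting eigenvalue is a finite concave, hence continuous, function of $\tau\in\mathbb R$.

### 2.4 Expansions

Put $\varepsilon=n^{-1/2}$ and $s=\sqrt n\,\delta(\theta)$. Let $U\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$, and put
$$\eta=\phi/\Phi,\qquad c_0(s)=E[\log\Phi(s-U)],\qquad w(s)=c_0'(s)=E[\eta(s-U)],\qquad\kappa=w(0).$$
Then $c_0(0)=-1$ and $w(s)\ge E[\phi(s-U)]=ce^{-s^2/4}$.

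**Lemma 2.2.**

(i) *For every $J$, uniformly over $\theta\in C$ with $s\le\log^2n$,*
$$F_n(\theta)=c_0(s)+\sum_{j=1}^{J-1}\varepsilon^jc_j(\theta,s)+O(\varepsilon^J).$$
*The functions $c_j$ are smooth. Each of them, its first derivatives, and $w'$ are $O((1+s)^Ke^{-s^2/4})$.*

(ii) *For $\theta\in\partial C$, we have $c_1(\theta,0)=-\kappa H(\theta)$, and $M_n$ converges in law to the uniform distribution on $(0,1)$, uniformly in $\theta$.*

(iii) *For every $q$, we have $0\le-F_n(\theta)\le K(e^{-s^2/5}+n^{-q})$ on $C$.*

(iv) *For a weight $g$, $E_\theta[\log(m_n^{g^2\pi}/m_n^\pi)]$ has an expansion in powers of $\varepsilon$ to every order, with coefficients bounded on $C$. It begins with $\log g^2+2\Delta_\pi g/(ng)+O(n^{-3/2})$.*

Part (iv) is a uniform version of the risk expansion of Hartigan (1998) and Komaki (2006).

## 3 The Truncated Prior

The following theorem locates the surface that separates the points where truncation helps from those where it hurts.

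**Theorem 3.1.** *Let $\tau,q>0$ and put*
$$D_{l,n}(\theta)=\sqrt{n(n+l)}\,\delta(\theta)+H(\bar\theta).$$
*There is $n_0$ such that the following hold for all $n\ge n_0$, $l\ge1$ and $\theta\in C$.*

(i) *If $D_{l,n}(\theta)\le-\tau$, then $G_{l,n}(\theta)<0$.*

(ii) *If $D_{l,n}(\theta)\ge\tau$, then $G_{l,n}(\theta)>-n^{-q}$. In an exponential family, $G_{l,n}(\theta)>0$.*

Thus, in an exponential family, the harm is confined to a layer of thickness $\{\max(-H,0)+o(1)\}/\sqrt{n(n+l)}$. Taking $\tau=|\min H|$ gives the following.

**Corollary 3.1.** *If $H<0$ at some boundary point, then $\pi_C$ fails to dominate $\pi$ for all large $n$ and all $l$. If the model is an exponential family and $H>0$ on $\partial C$, then $R_{l,n}(\theta,\pi_C)<R_{l,n}(\theta,\pi)$ on $C$ for all large $n$ and all $l$.*

Far from the boundary, the gain is smaller than any power of $1/n$, so its sign requires a separate argument.

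**Lemma 3.1.** *In an exponential family, there is $A$ such that, for all large $n$, $G_{1,n}(\theta)>0$ whenever $\theta\in C$ and $s^2\ge A\log n$.*

**Proof of Theorem 3.1.** Fix $A$ and suppose first that $s^2\le A\log n$. By Lemma 2.2(i), with $s_t=\sqrt t\,\delta(\theta)$,
$$G_{1,n}(\theta)=\int_n^{n+1}\frac1{2t}\sum_{j=0}^{J-1}t^{-j/2}\{s_t\partial_sc_j(\theta,s_t)-jc_j(\theta,s_t)\}\,dt+O(\varepsilon^J).$$
Since $w(s)\ge cn^{-A/4}$, the remainder is $o(n^{-2}w(s))$ when $J$ is large. The bounds in that lemma and $|\theta-\bar\theta|=O(s)$ give
$$\frac{\partial_sc_j(\theta,s)}{w(s)}=O((1+s)^K),\qquad \frac{c_j(\theta,s)}{w(s)}=\frac{c_j(\bar\theta,0)}{\kappa}+O(s(1+s)^K),$$
and also $w(s_t)/w(s)=1+O((1+s)^K/n)$. Therefore, by Lemma 2.2(ii),
$$G_{1,n}(\theta)=\frac{w(s)}{2n}\Big\{s(1+o(1))+\varepsilon H(\bar\theta)-\frac{2\varepsilon^2c_2(\bar\theta,0)}{\kappa}+o(\varepsilon^2)\Big\}.\tag{3.1}$$

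Take $A\ge5(q+2)$, and in an exponential family take it large enough for Lemma 3.1. Write $\delta=\delta(\theta)$, and consider a large $k$ with
$$k\delta\ge2\max|H|+2.\tag{3.2}$$
If $k\delta^2\le A\log k$, then $G_{1,k}(\theta)>0$ by (3.1). Otherwise $G_{1,k}(\theta)\ge-Kk^{-q-2}$ by Lemma 2.2(iii), and $G_{1,k}(\theta)>0$ in an exponential family.

Now let $N=n+l$ and fix a small $\rho>0$. If $N\delta^2\le\rho^2$, summing (3.1) over the sample sizes $n,\dots,N-1$ gives
$$G_{l,n}(\theta)=\kappa\,(n^{-1/2}-N^{-1/2})\{\sqrt{nN}\,\delta\,(1+e_1)+H(\bar\theta)+e_2\},$$
where $|e_1|+|e_2|\le K\rho+o(1)$. For small $\rho$ and large $n$, this has the sign of $D_{l,n}(\theta)$ whenever $|D_{l,n}(\theta)|\ge\tau$.

If $N\delta^2>\rho^2$, then $\sqrt{nN}\delta>\rho\sqrt n$, so only case (ii) occurs. Let $N'=\lfloor\rho^2/\delta^2\rfloor$. If $N'>n$, the terms with $n\le k<N'$ have a positive sum by the preceding paragraph, because $\sqrt{nN'}\delta\ge\rho\sqrt{n/2}$. Each $k\ge\max(n,N')$ satisfies $k\delta\ge\rho\sqrt{k/2}$ and hence (3.2). These remaining terms therefore sum to more than $-n^{-q}$, and they are positive in an exponential family. $\Box$

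## 4 Arbitrary Priors on the Restricted Space

### 4.1 Conditions for domination

A *prior on $C$* is any nonzero finite Borel measure $\xi$ on $C$ that does not depend on $n$. We say that $\xi$ *eventually dominates* $\pi$ if there are positive integers $l_n=O(n)$ such that, for all large $n$,
$$R_{l_n,n}(\theta,\xi)\le R_{l_n,n}(\theta,\pi)\quad\text{for all }\theta\in C.$$
This is a weak requirement. For example, a non-strict inequality for one-step prediction is enough.

**Theorem 4.1.** *Assume (A1)–(A3).*

(i) *If $\lambda>0$, there are a weight $g$ and an integer $n_0$ such that $\xi=g^2\pi_C$ satisfies $R_{l,n}(\theta,\xi)<R_{l,n}(\theta,\pi)$ for all $\theta\in C$, $n\ge n_0$ and $l\ge1$. The predictive densities based on $\xi$ are admissible on $C$.*

(ii) *If $\lambda<0$, no prior on $C$ eventually dominates $\pi$.*

(iii) *If $\lambda=0$, any prior on $C$ that eventually dominates $\pi$ is a constant multiple of $g_0^2\pi_C$.*

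In case (iii), the candidate may or may not succeed; Theorem 5.1 gives examples of both. The following criterion is often easy to check.

**Corollary 4.1.** *If $\int_{\partial C}H\,dS\le0$ and $H\not\equiv0$, then no prior on $C$ eventually dominates $\pi$.*

**Proof.** A constant test function gives $\lambda\le0$. If $\lambda=0$, that function is a minimizer, and its boundary condition forces $H\equiv0$. $\Box$

### 4.2 Contact points

A competing prior might have atoms, mass on $\partial C$, or an unbounded density, so its risk cannot simply be expanded. Instead, we touch it from below by a smooth prior. For a measure $\omega$, let $\omega'$ be the Lebesgue density of its absolutely continuous part.

**Proposition 4.1.** *Suppose that a prior $\xi$ on $C$ eventually dominates $\pi$.*

(i) *We have $\operatorname{ess\,inf}_C\xi'>0$.*

*Let $g$ be a weight such that $\omega=\xi-g^2\pi_C$ is a nonnegative measure.*

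(ii) *If $\omega\ne0$, then $\omega'$ is essentially bounded away from zero on some open ball in $C$.*

(iii) *Let $\theta_*\in C$ be a contact point, meaning that $\omega'$ has essential infimum zero on every neighborhood of $\theta_*$ in $C$. If $\theta_*$ is interior, then $\Delta_\pi g(\theta_*)\le0$. If $\theta_*\in\partial C$, then $H_{g^2\pi}(\theta_*)\ge0$.*

We use the following lemma, in which $B(\theta,\rho)$ is a Euclidean ball.

**Lemma 4.1.** *Let $\omega$ be a finite measure on $C$ and let $Y_n=m_n^\omega/m_n^\pi$. There are constants $c,K,K_0$ such that, uniformly in $\theta\in C$:*

(i) *for each $\tau>0$,*
$$E_\theta[\log(1+Y_n/\tau)]\le\frac K\tau\int\frac{n^{d/2}\,\omega(du)}{(1+\sqrt n|u-\theta|)^{d+1}}+o(1);$$

(ii) *for all large $n$ and all $\rho>0$,*
$$E_\theta[\log(1+Y_n)]\ge c\log\{1+cn^{d/2}e^{-K_0n\rho^2}\omega(B(\theta,\rho))\}.$$

**Proof of Proposition 4.1.** In this proof, $M_n$, $F_n$ and $Y_n$ are defined with $g^2\pi$ in place of $\pi$. For part (i), take $g=1$.

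*Step 1: monotonicity.* Start from a large integer and iterate $n\mapsto n+l_n$. The resulting sequence $\mathcal N$ has bounded successive ratios, and all sample sizes below belong to it. By (2.1), $E_\theta[\log(m_n^\xi/m_n^\pi)]$ is nondecreasing along $\mathcal N$. Put $\Psi_n(\theta)=E_\theta[\log(m_n^\xi/m_n^{g^2\pi})]$. By Lemma 2.2(iv), $\Psi_\infty=\lim\Psi_n$ exists in $(-\infty,\infty]$, and
$$\Psi_N\ge\Psi_n+\frac{2\Delta_\pi g}{g}\Big(\frac1n-\frac1N\Big)-Kn^{-3/2}\ge\Psi_n-\frac Kn,\qquad n\le N\le\infty.\tag{4.1}$$
For fixed $n$, $\Psi_n$ is bounded on $C$ by (A.1) in the Appendix. Hence $\Psi_\infty$ is bounded below.

By Lebesgue's differentiation theorem for measures, the integral in Lemma 4.1(i) converges almost everywhere to a constant multiple of $\omega'(\theta)$. Applied to $\xi$, this gives $\Psi_\infty\le\log\tau+K\xi'/\tau$ almost everywhere. Choosing $\tau$ small proves (i).

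*Step 2: local mass bounds.* We have $\Psi_n=E_\theta[\log(M_n+Y_n)]$ and
$$\log M_n+\log(1+Y_n)\le\log(M_n+Y_n)\le\log(1+Y_n).$$
The upper bound and Lemma 4.1(i) give
$$\Psi_\infty\le K\omega'\quad\text{a.e. on }C.\tag{4.2}$$
The lower bound, Lemma 4.1(ii), Lemma 2.2(iii) and (4.1) give
$$c\log\{1+cn^{d/2}e^{-K_0n\rho^2}\omega(B(\theta,\rho))\}\le\Psi_\infty(\theta)+\frac Kn+Ke^{-n\delta(\theta)^2/5}.\tag{4.3}$$
Fix a small $c_*>0$ with $K_0c_*^2\le1/10$. Inequality (4.3) has two consequences.

(a) *If $\Psi_\infty(\theta)\le1$, then $\omega(B(\theta,\rho))\le K\rho^d$ for all $\rho>0$.* For small $\rho$, choose $n$ with $1\le n\rho^2\le K$. For other $\rho$, use the finiteness of $\omega$.

(b) *If $0<\delta_k=\delta(\theta_k)\to0$ and $\limsup\Psi_\infty(\theta_k)\le0$, then $\delta_k^{-d}\omega(B(\theta_k,c_*\delta_k))\to0$.* Indeed, fix $t>1$ and choose $n$ with $t\le n\delta_k^2\le Kt$. Then (4.3) bounds the upper limit by $Ke^{-t/10}$. Let $t\to\infty$.

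*Step 3: proof of (ii).* If $\omega$ gives no mass to the interior of $C$, then (4.2) shows that (a) applies on a dense subset of $C$. Thus $\omega$ is absolutely continuous, and so $\omega=0$.

Otherwise, some compact subset of the interior has positive mass. For every large $n$, there is then a ball of radius $\varepsilon$, centered in that subset, with mass at least $c\varepsilon^d$. Inequality (4.3) with $\rho=2\varepsilon$ gives $\Psi_\infty\ge c-o(1)$ on this ball. Fix a large $n$ and apply (4.2).

*Step 4: interior contact.* By (4.2), for any contact point there are interior points $\theta_k\to\theta_*$ with $\limsup\Psi_\infty(\theta_k)\le0$. If $\theta_*$ is interior, then $\Psi_n(\theta_k)\ge F_n(\theta_k)\ge-Kn^{-2}$. Letting $k\to\infty$ in (4.1) gives
$$0\ge\frac{2\Delta_\pi g(\theta_*)}{ng(\theta_*)}-Kn^{-3/2}.$$
Since $n$ is arbitrary, $\Delta_\pi g(\theta_*)\le0$.

*Step 5: rescaling at a boundary contact point.* Let $\theta_*\in\partial C$. Put $\delta_k=\delta(\theta_k)$ and
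$$\omega_k(E)=\delta_k^{-d}\omega(\bar\theta_k+\delta_kE).$$
By (a), $\omega_k(B(0,R))\le K(1+R)^d$ for all $R$. Along a subsequence, $\omega_k$ converges vaguely to a measure $\omega_\infty$, and $(\theta_k-\bar\theta_k)/\delta_k\to x_0$.

Since $\partial C$ is smooth, $\omega_\infty$ is carried by the closure of a half-space $L=\{x:a(x)>0\}$, where $a$ is the differential of $\delta$ at $\theta_*$. On $L$ we have $\delta(\bar\theta_k+\delta_kx)/\delta_k\to a(x)$ locally uniformly, and $a(x_0)=1$. We claim that $\omega_\infty=0$.

Call $x\in L$ *good* if there are $x_k\to x$ with $\limsup\Psi_\infty(\bar\theta_k+\delta_kx_k)\le0$. The point $x_0$ is good. If $x$ is good, (b) shows that $\omega_\infty$ vanishes on $B(x,c_*a(x))$, which lies in $L$ because $c_*$ is small. For any closed ball inside this one, the average of $\omega'(\bar\theta_k+\delta_k\,\cdot)$ therefore tends to zero. By (4.2) and a diagonal argument, every point of $B(x,c_*a(x))$ is good.

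The good set is thus nonempty, open and closed in $L$, so it equals $L$. Hence $\omega_\infty(L)=0$. Moreover, (a) now gives $\omega_\infty(B(x,\rho))\le K\rho^d$ for every $x\in L$ and every $\rho>0$. This excludes mass on $\partial L$ and proves the claim.

*Step 6: the sign of the curvature.* Choose $N_k\in\mathcal N$ with $1\le N_k\delta_k^2\le K$. The claim and the growth bound on $\omega_k$ imply that $\int(1+|x|)^{-d-1}\omega_k(dx)\to0$. Note that
$$\log(M+Y)\le\log(M+\tau)+\log(1+Y/\tau).$$
By Lemmas 4.1(i) and 2.2(ii), $\limsup\Psi_{N_k}(\bar\theta_k)\le\int_0^1\log(x+\tau)\,dx$. Letting $\tau\to0$, we obtain
$$\limsup_k\Psi_{N_k}(\bar\theta_k)\le-1.$$
On the other hand, for fixed $n$ and large $k$, (4.1) and Lemma 2.2 give
$$\Psi_{N_k}(\bar\theta_k)\ge F_n(\bar\theta_k)-\frac Kn\ge-1-\frac{\kappa H_{g^2\pi}(\bar\theta_k)}{\sqrt n}-\frac Kn.$$
Let $k\to\infty$ and then $n\to\infty$. It follows that $H_{g^2\pi}(\theta_*)\ge0$. $\Box$

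**Proof of Theorem 4.1.** For (i), let $g$ be the positive principal eigenfunction for $H-\tau$, where $\tau>0$ is so small that the eigenvalue remains positive. Then $\Delta_\pi g<0$ on $C$, and $H_{g^2\pi}=\tau$ by (2.2).

By Lemma 2.2(iv), replacing $\pi$ by $g^2\pi$ lowers the one-step risk by
$$-\frac{2\Delta_\pi g}{n^2g}+O(n^{-5/2})\ge cn^{-2}.$$
By Theorem 3.1(ii), truncating $g^2\pi$ raises it by less than $n^{-3}$. So the one-step gain is positive on $C$ for all large $n$, and summation gives the result for every $l$. The predictive density based on $\xi$ is the essentially unique Bayes solution (Aitchison (1975)) and has finite Bayes risk, so it is admissible on $C$.

For (ii), suppose that $\xi$ eventually dominates $\pi$. Let $g$ be the positive principal eigenfunction for $H+\tau$, where $\tau>0$ is so small that the eigenvalue remains negative. Then $\Delta_\pi g>0$ on $C$ and $H_{g^2\pi}=-\tau$. By Proposition 4.1(i), we can scale $g$ so that $\operatorname{ess\,inf}_C\xi'/(g^2\pi)=1$. Then $\xi\ge g^2\pi_C$, and a contact point exists by compactness. This contradicts Proposition 4.1(iii).

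For (iii), scale $g_0$ in the same way and suppose that $\xi\ne g_0^2\pi_C$. By Proposition 4.1(ii), $\xi'\ge(1+c)g_0^2\pi$ almost everywhere on an open ball $B\subset C$. Choose a smooth function $\chi_0$, compactly supported in $B$, such that
$$\int_Cg_0(1-\chi_0)\,d\pi=-\int_{\partial C}g_0\,dS.$$
By the Fredholm alternative, there is a smooth $\chi$ with
$$2\Delta_\pi\chi=1-\chi_0\ \text{ in }C,\qquad2\partial_\nu\chi+H\chi=-1\ \text{ on }\partial C.$$
For small $\tau>0$, let $g$ be the positive multiple of $g_0+\tau\chi$ for which $\operatorname{ess\,inf}_C\xi'/(g^2\pi)=1$. As $\tau\to0$, $g\to g_0$ uniformly on $C$, so for small $\tau$ the contact points lie outside $B$. But $\Delta_\pi g>0$ on $C\setminus B$ and $H_{g^2\pi}<0$ on $\partial C$. This again contradicts Proposition 4.1(iii). $\Box$

## 5 Relation to Binomial, Poisson and Normal Problems

### 5.1 The Jeffreys prior in one dimension

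For the Jeffreys prior with $d=1$, we have $H\equiv0$ and $\lambda=0$, and $g_0$ is constant. The next term of the expansion therefore decides.

**Theorem 5.1.** *Consider a one-parameter exponential family whose Jeffreys prior $\pi$ satisfies (A2), and let $C$ be a compact interval. Let $\sigma(\mu)$ be the standard deviation of the sufficient statistic as a function of its mean.*

(i) *If $\sigma''<0$ at both endpoints, then $R_{l,n}(\theta,\pi_C)<R_{l,n}(\theta,\pi)$ on $C$ for all large $n$ and all $l$.*

(ii) *If $\sigma''>0$ at an endpoint, then no prior on $C$ eventually dominates $\pi$.*

Part (i) applies to every compact interval in the binomial, Poisson and negative binomial families. Part (ii) applies to every compact interval in the hyperbolic secant family, where $\sigma=\sqrt{1+\mu^2}$.

**Lemma 5.1.** *In the setting of Theorem 5.1, $c_2(\theta,0)=E[U\eta(-U)]\,\sigma\sigma''/6$ at an endpoint $\theta$.*

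**Proof of Theorem 5.1.** Since $\eta$ is decreasing, $E[U\eta(-U)]>0$. Part (i) follows from (3.1) and Lemma 3.1. In case (ii), (3.1) shows that $G_{1,n}<0$ at that endpoint for all large $n$. So $\pi_C$ fails, and by Theorem 4.1(iii) there is no other candidate. $\Box$

### 5.2 The binomial case

Let $\pi(p)=p^{a-1}(1-p)^{b-1}$ and put
$$h_{a,b}(p)=(a-\tfrac12)(1-p)-(b-\tfrac12)p.$$
Then $H=\pm h_{a,b}(p)/\sqrt{p(1-p)}$, with the plus sign at an upper endpoint and the minus sign at a lower one.

For $C=[\underline p,\overline p]$, large-sample domination by $\pi_C$ requires $h_{a,b}(\underline p)\le0\le h_{a,b}(\overline p)$, and strict inequalities are sufficient. Apart from the Jeffreys prior, this is possible only when $a,b<1/2$. For the uniform prior, $\int H\,dS=-(\overline p-\underline p)$, so Corollary 4.1 excludes every prior on $C$.

The one-sided restriction of Hamura (2021) does not satisfy (A3), but Section 3 extends to it.

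**Lemma 5.2.** *For a beta prior and $C=(0,\overline p]$, with $\partial C=\{\overline p\}$, formula (3.1) and Lemma 3.1 remain valid.*

Thus, for all large $n$ and all $l$, truncation to $(0,\overline p]$ gives domination if $h_{a,b}(\overline p)>0$ or $a=b=1/2$, and it fails if $h_{a,b}(\overline p)<0$.

### 5.3 Regions with holes

**Corollary 5.1.** *Let $\pi$ be the Jeffreys prior.*

(i) *In the trinomial model, the model of two independent Poisson means, and the model $N_2(\theta,I)$, no prior on a region $C$ with a hole eventually dominates $\pi$.*

(ii) *In the model $N_d(\theta,I)$, $d\ge2$, let $C=\{r_1\le|\theta|\le r_2\}$ with $0<r_1<r_2$. The truncated prior does not eventually dominate $\pi$. Some prior on $C$ does so if and only if $d\ge4$.*

**Proof.** For (i), $C$ has nonpositive Euler characteristic. By the Gauss–Bonnet theorem, $\int H\,dS$ is at most minus the total Gaussian curvature of $C$. The curvature is $1/4$ in the trinomial model. The other two models are isometric to plane domains, so the curvature is zero and $H\not\equiv0$. Apply Corollary 4.1.

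For (ii), $H<0$ on the inner sphere, so truncation fails. The function $g=|\theta|^{-(d-1)/2}$ satisfies $2\partial_\nu g+Hg=0$ on both spheres, and
$$\Delta g=-\frac{(d-1)(d-3)}{4|\theta|^2}\,g.$$
Green's identity gives $\lambda\int_Cgg_0=-2\int_Cg_0\Delta g$, so $\lambda$ has the sign of $d-3$.

If $d=3$, the only candidate is $\xi=|\theta|^{-2}1_C$. Let $P_t$ denote convolution with $N_3(0,tI)$, where $t=1/n$. At an interior point with $r=|\theta|$, Taylor expansion gives the asymptotic series $P_t\xi\sim r^{-2}+tr^{-4}+3t^2r^{-6}+\cdots$. Hence
$$E_\theta[\log(m_n^\xi/m_n^\pi)]=P_t\log P_t\xi\sim-2\log r+3t^2r^{-4}+\cdots.$$
This is eventually strictly decreasing in $n$, so $\xi$ fails by (2.1). $\Box$

## 6 Appendix

We begin with estimates shared by several proofs. Fix $J\ge1$ and a compact convex set $\mathcal K$ with $C\subset\mathcal K\subset\Theta$. Let $\theta\in\mathcal K$ and $h=\sqrt n\,V(\theta)^{1/2}(u-\theta)$.

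Take the derivatives of $\log f_u^n$ of orders $1,\dots,J+1$ at $u=\theta$, in the coordinates $V(\theta)^{1/2}(u-\theta)$. Center them, divide by $\sqrt n$, and collect them in a vector $W$. Its first-order part $Z$ has mean zero and covariance $I$. By (A1), all moments of the summands are smooth in $\theta$.

For a small fixed $\rho>0$, let $\mathcal E_n$ be the event on which:

1. $|W|\le\log n$;
2. the sample means of the derivative suprema in (A1), of orders at most $J+2$ and over a compact convex neighborhood of $\mathcal K$, are at most $K$;
3. $f_u^n/f_\theta^n\le e^{-cn}$ for all $u\in\mathcal K$ with $|u-\theta|>\rho$, and the integral in (A2) is at most $e^{-cn}$.

Then $P_\theta(\mathcal E_n^c)=O(n^{-\infty})$. For item 1, truncate the summands at $n^{1/4}$ and use Bernstein's inequality. Item 2 follows from moment inequalities. For the first half of item 3, use identifiability, moment inequalities on a finite net, and the Lipschitz bound from item 2. The second half follows from (A2) and Markov's inequality.

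If $\xi$ is $\pi$ or a nonzero finite measure on $\mathcal K$, then (A1) and (A2) give
$$\|\log(m_n^\xi/f_\theta^n)\|_{L^q}=O(n)\quad\text{for every }q.\tag{A.1}$$
So $\mathcal E_n^c$ contributes $O(n^{-\infty})$ to expectations of such logarithms.

On $\mathcal E_n$, we have $\log(f_u^n/f_\theta^n)\le h^\top Z-|h|^2/3$ for $|u-\theta|\le\rho$. Consequently the region $|h|>6\log n$ contributes $O(n^{-\infty})$ to $m_n^\xi/f_\theta^n$. We write $L_n$ for an unspecified power of $\log n$.

**Proof of Lemma 2.2.** *Parts (i) and (iii).* Let $r$ be the signed Fisher distance to $\partial C$, negative inside. For $\theta$ near $\partial C$, $e=V(\theta)^{-1/2}\nabla r(\theta)$ is a unit vector. Replace $h$ by
$$k=h+\big[\{r(u)-r(\theta)\}/\varepsilon-e^\top h\big]e=h+O(\varepsilon|h|^2).$$
In these local coordinates, $C=\{e^\top k\le s\}$. Expand the likelihood, the prior and the Jacobian on $|k|\le7\log n$. On $\mathcal E_n$ we obtain
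$$\frac{m_n^{\pi_C}}{f_\theta^n}=\frac{\varepsilon^d\pi(\theta)}{\sqrt{\det V(\theta)}}\int_{e^\top k\le s}e^{k^\top Z-|k|^2/2}\Big\{1+\sum_{j=1}^{J-1}\varepsilon^jP_j(k,W)\Big\}dk\ \{1+O(\varepsilon^JL_n)\},\tag{A.2}$$
where the $P_j$ are polynomials with coefficients smooth in $\theta$. The discarded tails are negligible in relative terms because the integral is at least $ce^{-|Z|}\ge c/n$. The same formula, with integration over $\mathbb R^d$, holds for $m_n^\pi$. With $k=h$, that version holds for every $\theta\in\mathcal K$.

Put $t=s-e^\top Z$. The integral of $P_j$ over the half-space against $N(Z,I)$ is $\Phi(t)\bar P_j+\phi(t)R_j$. Here $\bar P_j$ is the integral over $\mathbb R^d$, and both $\bar P_j$ and $R_j$ are polynomials in $(W,s)$. Hence
$$\log M_n=\log\Phi(t)+\log\Big\{1+\eta(t)\frac{\sum\varepsilon^jR_j}{1+\sum\varepsilon^j\bar P_j}\Big\}+O(\varepsilon^JL_n).\tag{A.3}$$
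For $j\ge1$, the coefficient of $\varepsilon^j$ is $\eta(t)$ times a polynomial in $(\eta(t),W,s)$. This class of functions is closed under differentiation because $\eta'=-\eta(\eta+t)$.

We take expectations by the Edgeworth expansion for smooth functions, which needs no Cramér condition (Götze and Hipp (1978)). Here is the short argument for the uniform version. For every frequency $y$, the characteristic function of $W$ differs from its $J$-term Edgeworth approximation by at most $K\{\varepsilon(1+|y|)^3\}^J$. This follows from Taylor's theorem when $\varepsilon(1+|y|)^3\le1$ and is immediate otherwise.

Multiply each coefficient in (A.3) by a smooth cutoff that equals one on $|W|\le\log n$ and vanishes on $|W|\ge2\log n$. The Fourier transform of the product, weighted by $(1+|y|)^{3J}$, has $L^1$ norm $O(L_n)$. Fourier inversion then gives the expansion with error $O(\varepsilon^JL_n)$. Removing the cutoff costs $O(n^{-\infty})$.

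The Edgeworth corrections are Gaussian expectations of derivatives. After integrating out the Gaussian component independent of $e^\top Z$, we find, for $j\ge1$,
$$c_j(\theta,s)=E[\eta(s-U)\,q_j(\eta(s-U),U,s)],$$
where $q_j$ is a polynomial with coefficients smooth in $\theta$. The stated bounds follow from $\eta(t)\le2\phi(t)$ for $t\ge0$, from $\eta(t)\le K(1+|t|)$, and from $c_0(s)=-\int_s^\infty w$. Taking one more term removes $L_n$. This proves (i).

It also proves (iii) for $s\le\log^2n$. For larger $s$, the complement of $C$ lies in $|h|>6\log n$, so $F_n=O(n^{-\infty})$.

*Part (ii).* The convergence in law follows from (A.3). To compute $c_1$, choose affine coordinates in which $\theta=0$, $V(0)=I$, and
$$C=\{u_1\le-\tfrac12\tilde u^\top\Omega\tilde u+O(|\tilde u|^3)\},\qquad\tilde u=(u_2,\dots,u_d).$$
Let subscripts on $\ell=\log f$ denote derivatives, and put
$$b_i=\partial_i\log\pi,\quad\Gamma_{ij,k}=E[\ell_{ij}\ell_k],\quad L_{ijk}=E[\ell_{ijk}],\quad T=E[\ell_1^3].$$
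The Bartlett identities give
$$\partial_kV_{ij}=-L_{ijk}-\Gamma_{ij,k},\qquad L_{111}+3\Gamma_{11,1}+T=0.\tag{A.4}$$
Differentiating the formula for $\nu$ gives
$$H=\operatorname{tr}\Omega+b_1-\sum_{j\ge2}\partial_jV_{1j}-\tfrac12\partial_1V_{11}.\tag{A.5}$$

The term of order $\varepsilon$ in the logarithm of the posterior kernel is
$$P=\sum b_ih_i+\tfrac12\sum W_{ij}h_ih_j+\tfrac16\sum L_{ijk}h_ih_jh_k.$$
With $z=Z_1$ and $h\sim N(Z,I)$, the coefficient of $\varepsilon$ in $M_n$ is therefore
$$\operatorname{Cov}(1_{\{h_1\le0\}},P)-\tfrac12\phi(z)E[\tilde h^\top\Omega\tilde h].$$
Under the Gaussian limit, $E[W_{ij}|Z]=\sum_k\Gamma_{ij,k}Z_k$. Averaging over $\tilde Z$ gives $E[\tilde h\tilde h^\top]=2I$ and $E[\tilde h\tilde Z^\top]=I$. The covariances of $1_{\{h_1\le0\}}$ with $h_1,h_1^2,h_1^3$ are $-\phi(z)$ times $1,z,z^2+2$. So the conditional mean of this coefficient given $z$ is $-\phi(z)Q(z)$, where
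$$Q(z)=\operatorname{tr}\Omega+b_1+\sum_{j\ge2}(\Gamma_{1j,j}+L_{1jj})+\tfrac12\Gamma_{11,1}z^2+\tfrac16L_{111}(z^2+2).$$
Adding the Edgeworth correction for $\log\Phi(-z)$, we obtain
$$c_1(\theta,0)=-E\big[\eta(-U)\{Q(U)+T(U^2-1)/6\}\big].$$
By (A.4), the terms in $U^2$ cancel and the expression in braces equals (A.5).

*Part (iv).* The expansion exists by (A.2) for $\pi$ and $g^2\pi$, and the same Fourier argument. Use coordinates with $V(\theta)=I$ and put $\Lambda=\log g^2$. Up to $O(\varepsilon^3L_n)$, the logarithm of the posterior mean of $g^2$ is
$$\Lambda+\varepsilon\nabla\Lambda^\top E[h|X]+\tfrac12\varepsilon^2\{Z^\top\nabla^2\Lambda\,Z+\operatorname{tr}\nabla^2\Lambda+|\nabla\Lambda|^2\}.$$
Also,
$$E[h_i|X]=Z_i+\varepsilon\Big\{b_i+\sum_jW_{ij}Z_j+\tfrac12\sum_{j,k}L_{ijk}Z_jZ_k+\tfrac12\sum_jL_{ijj}\Big\}+O(\varepsilon^2L_n).$$
By (A.4), the expression in these last braces has mean $b_i-\sum_j\partial_jV_{ij}$. The coefficient of $1/n$ is thus $\Delta_\pi\Lambda+|\nabla\Lambda|^2/2=2\Delta_\pi g/g$. $\Box$

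**Proof of Lemma 4.1.** On $\mathcal E_n$, (A.2) shows that $m_n^\pi/f_\theta^n$ lies between two constant multiples of $n^{-d/2}e^{|Z|^2/2}$. Hence
$$Y_n\le Kn^{d/2}\int e^{-|h-Z|^2/2}\,\omega(du)+O(n^{-\infty}).$$
Part (i) follows from $e^{-|h-Z|^2/2}\le K(1+|Z|)^{d+1}(1+|h|)^{-d-1}$, from $\log(1+x)\le x$, and from (A.1) off $\mathcal E_n$.

The event $\mathcal E_n\cap\{|Z|\le1\}$ has probability at least $c$. On it, Taylor's theorem gives $\log(f_u^n/f_\theta^n)\ge-K_0(1+n|u-\theta|^2)$ for all $u\in C$. This proves (ii). $\Box$

In the remaining proofs, $f(x|\theta)=\exp\{\theta^\top x-\psi(\theta)\}$ with respect to a suitable measure. Let $\mu=\nabla\psi$, let $\bar X$ be the sample mean, and let $D(v\|u)$ be the KL divergence. We note that
$$m_{n_1}^\pi<\infty\text{ a.s.}\quad\Longrightarrow\quad\int e^{-n_1D(v\|u)}\pi(du)\text{ is locally bounded in }v.\tag{A.6}$$
Indeed, $m_{n_1}^\pi$ is a convex function of $\bar X$. If it is finite almost surely, it is finite and continuous on the interior of the convex support, which is $\mu(\Theta)$.

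**Proof of Lemma 2.1.** The derivatives of $\log f$ are affine in $x$, and $\sup_{\mathcal K}f(x|\theta)$ is bounded by a finite linear combination of members of the family. This gives (A1).

For (A2), we may take $\rho$ small. If $\bar X$ is close enough to $\mu(\theta)$, the concave function $n^{-1}\log(f_u^n/f_\theta^n)$ is at most $-c$ on $|u-\theta|=\rho$, and hence beyond that sphere. By (A.6), the integral in (A2) is then at most $Ke^{-cn}$. The complementary event has exponentially small probability. On it, use the Cauchy–Schwarz inequality and the fact that $(m_n^\pi/f_\theta^n)^{1/2}$, $n\ge n_1$, is a supermartingale. $\Box$

**Proof of Lemma 3.1.** Put
$$\beta(\theta,u)=\psi(\theta)+\psi(u)-2\psi\Big(\frac{\theta+u}2\Big),\qquad\beta=\min_{u\in\partial C}\beta(\theta,u).$$
The function $\beta(\theta,\cdot)$ increases strictly along rays from $\theta$, and it is comparable to $|u-\theta|^2$ on compact convex sets. Thus $\beta(\theta,u)>\beta\ge c\,\delta(\theta)^2$ for $u\notin C$. We use the identity
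$$D(v\|\theta)+D(v\|u)=\beta(\theta,u)+2D\big(v\,\|\,(\theta+u)/2\big).\tag{A.7}$$
Jensen's inequality on $B(v,\varepsilon)$ gives, for all data and all $v$ in a compact set,
$$m_n^\pi\ge cn^{-d/2}f_v^n.\tag{A.8}$$

*The distant part.* Let $O$ be a relatively compact open neighborhood of $C$ in $\Theta$. By Cramér's theorem and convexity of its rate function, $P_\theta(\bar X\notin\mu(O))$ decays with exponential rate at least $\min_{v\in\partial O}D(v\|\theta)$. By (A.7) with $u=v$, this rate exceeds $\beta$. The resulting bound $e^{-n(\beta+c)}$ is uniform on $C$ by compactness and Hölder's inequality in the form
$$P_{\theta'}(E)\le P_\theta(E)^{1-1/q}\{E_\theta[(f_{\theta'}^1/f_\theta^1)^q]\}^{n/q},$$
where the expression in braces tends to one as $\theta'\to\theta$.

Since $\Theta$ is open, there is a compact convex $\mathcal K\supset\overline O$ such that $D(v\|u)\ge2+\max_C\beta$ for $v\in O$ and $u\notin\mathcal K$. Let $Q_1$ and $Q_2$ be the posterior probabilities of $\mathcal K\setminus C$ and $\Theta\setminus\mathcal K$. Applying (A.6) and (A.8) when $\bar X=\mu(v)$ with $v\in O$, we obtain
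$$E_\theta[Q_2]\le Ke^{-n(\beta+c)}\le Ke^{-(1+c)n\beta}.$$

*Linearization.* For $u\in\mathcal K\setminus C$, use (A.8) with $v=(\theta+2u)/3$. By (A.7),
$$E_\theta[(f_u^n/m_n^\pi)^2]\le Kn^de^{-n\{D(v\|\theta)+2D(v\|u)\}}\le Kn^de^{-(1+c)n\beta}.$$
Hence $Q=Q_1+Q_2=1-M_n$ satisfies $E_\theta[Q^2]\le Kn^de^{-(1+c)n\beta}$. Put $b_n=E_\theta[Q_1]$. Splitting according to whether $Q\le1/2$, and using (A.1) with $q$ large, gives
$$0\le-F_n-b_n\le E_\theta[Q_2]+E_\theta[Q^2]+\|\log M_n\|_{L^q}(4E_\theta[Q^2])^{1-1/q}\le Kn^{d+1}e^{-(1+c)n\beta}.$$

*The main term.* For $v=(\theta+u)/2$, we have $f_\theta^nf_u^n=e^{-n\beta(\theta,u)}(f_v^n)^2$. Therefore
$$b_n=\int_{\mathcal K\setminus C}e^{-n\beta(\theta,u)}\,k_n\Big(\frac{\theta+u}2\Big)\pi(du),\qquad k_n(v)=E_v[f_v^n/m_n^\pi].$$
By (A.8), $n^{-d/2}f_v^n/m_n^\pi$ is bounded. So (A.2) and the Fourier argument give
$$k_n(v)=n^{d/2}\{a_0(v)+\varepsilon a_1(v)+O(1/n)\}$$
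uniformly on $\mathcal K$, with $a_0\ge c$ and $a_1$ bounded. In particular, $k_{n+1}/k_n=1+O(1/n)$.

When $s^2\ge A\log n$, it follows that $b_{n+1}\le e^{-\beta}(1+K/n)b_n\le(1-1/n)b_n$. Integration over the points within $1/n$ of a minimizer of $\beta(\theta,\cdot)$ on $\partial C$ gives $b_n\ge cn^{-d/2}e^{-n\beta}$. Thus
$$G_{1,n}(\theta)\ge e^{-n\beta}\{cn^{-d/2-1}-Kn^{d+1}e^{-cn\beta}\},$$
which is positive if $A$ is large. $\Box$

**Proof of Lemma 5.1.** By reflection, it suffices to treat an upper endpoint. Let $\alpha$ and $\gamma$ be the standardized third and fourth cumulants, and let $z=Z$. The posterior kernel is $\phi(h-z)\exp(\varepsilon A_1+\varepsilon^2A_2+\cdots)$, where
$$A_1=\frac{\alpha(3h-h^3)}6,\qquad A_2=-\frac{\gamma h^4}{24}+\frac{(\gamma-\alpha^2)h^2}4.$$
For $h\sim N(z,1)$, the values of $-\operatorname{Cov}(1_{\{h\le0\}},h^j)/\phi(z)$ for $j=1,\dots,6$ are
$$1,\quad z,\quad z^2+2,\quad z^3+5z,\quad z^4+9z^2+8,\quad z^5+14z^3+33z.$$
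Also $E[A_1]=-\alpha z^3/6$. To second order, these give
$$M_n=\Phi(-z)+\phi(z)\Big[\frac{\varepsilon\alpha(z^2-1)}6+\varepsilon^2\Big\{\frac{\gamma(z^3-z)}{24}+\frac{\alpha^2(z^5-10z^3+6z)}{72}\Big\}\Big].$$

The formal Edgeworth series $S(z)$ for $P(Z>z)$ has the same form, with $z^3-3z$ and $z^5-10z^3+15z$ as the last two polynomials. Hence, to second order,
$$M_n=S(z)+\varepsilon^2\,\frac{\gamma-3\alpha^2/2}{12}\,z\phi(z).$$
As a formal series, $\int(-S')\log S\,dz=-1$, because the integrand is the derivative of $S-S\log S$. Thus $c_2(\theta,0)=(\gamma-3\alpha^2/2)E[U\eta(-U)]/12$. Finally, $\alpha=2\sigma'$ and $\gamma=6\sigma'^2+2\sigma\sigma''$, so $\gamma-3\alpha^2/2=2\sigma\sigma''$. $\Box$

**Proof of Lemma 5.2.** The proof of (3.1) is local except for (A.1). That bound still holds because $\pi1_{[\overline p/2,\overline p]}\le\pi_C\le\pi$.

For any fixed $p_1>0$, the proof of Lemma 3.1 applies to $p\in[p_1,\overline p]$. Take $Q_1$ and $Q_2$ to be the posterior probabilities of $(\overline p,p_2]$ and $(p_2,1)$, with $p_2$ close to one. Since $Q_2$ increases with $\bar X$, only the probability that $\bar X$ exceeds the upper end of $O$ is needed.

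It remains to treat $p\le p_1$ for one small $p_1$. Let $Q_n(k)$ be the posterior probability of $(\overline p,1)$ after $k$ successes in $n$ trials, and let $y=k/(n+1)$. Uniformly for $y\le\overline p/2$, these probabilities tend to zero, and the posterior conditioned on $(\overline p,1)$ concentrates at $\overline p$. Hence
$$\frac{Q_n(k-1)}{Q_{n+1}(k)}=\frac y{\overline p}+o(1)\quad(k\ge1),\qquad\frac{Q_n(k)}{Q_{n+1}(k)}=\frac{1-y}{1-\overline p}+o(1).$$

Given $k$ successes in $n+1$ trials, the last trial is a success with probability $y$. The conditional mean of $\log M_{n+1}-\log M_n$ is therefore
$$Q_{n+1}(k)\Big\{\frac{(y-\overline p)^2}{\overline p(1-\overline p)}+o(1)\Big\}\ge e^{-K_1n}$$
for a constant $K_1$. For $y>\overline p/2$, the conditional mean is at least $-Kn$. The probability of this latter event is at most $2^{n+1}p_1^{(n+1)\overline p/2}$, which is below $e^{-2K_1n}$ when $p_1$ is small. Hence $G_{1,n}(p)>0$ for all $p\le p_1$ and all large $n$. $\Box$
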